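\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Dl}{\underline{D}}
\newcommand{\Du}{\overline{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{The Exact Price of an Unknown Control Direction in a Class of Pure Feedback Systems with Pure State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how small the output of an uncertain pure feedback system can be kept under a pure state constraint $|x_3|<\Psi_3(x_1)$. The system starts at rest and its unknown terms are bounded. The magnitudes of its first two control coefficients are known, the constraints on $x_2$ and $x_3$ leave room to overcome the uncertainty, and the later states and the input are unconstrained. The output is measured by the area under $\Psi_3$, net of the known uncertainty bound in the second equation. If the uncertainty in the first equation has level $D$, the best worst-case peak over all deterministic causal controllers is $\gamma D^2$. The constant $\gamma$ is $1$ when the direction of the first virtual control is known, whether or not $D$ is known. It is $5/2$ when $D$ is known and the direction is not. When neither is known, $\gamma$ tends to an explicit constant $c^*$ as the range of possible levels widens. This constant is determined by a logarithmic spiral and evaluates numerically to $4.92$. The lower bounds are matched, to any accuracy, by a sampled backstepping controller.
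\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{controller} that does not know its control direction has to learn it by moving the plant. Under a disturbance, a small movement reveals nothing. Under a state constraint, a large movement cannot be reversed quickly. When both are present, learning must cost some output error, and this paper computes that cost.

In \cite{tee}, Tee et al. used Barrier Lyapunov Functions (BLFs) to enforce output constraints. In \cite{liu}, Liu and Tong combined BLFs with the gain of Nussbaum \cite{nus} to treat full state constraints with an unknown direction. In \cite{zhao}, Zhao and Song proposed a design without feasibility conditions on the virtual controls. In \cite{mv}, Mishra and Verma considered pure feedback systems with pure state constraints, whose bounds depend on the state itself. Their design uses bounded virtual controls, and Nussbaum gains for virtual control coefficients of known size and unknown direction. They assert that the constraints hold under any bounded disturbance and that the error can be made arbitrarily small. They give no lower bound, so it remains to find how strong a guarantee of this kind can be.

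Without constraints on the internal states, an unknown direction need not be expensive. Funnel control \cite{bir} gives prescribed transients, and Lu et al. \cite{lu} make the overshoot arbitrarily small by extremum seeking. With constraints and a known direction, Dong et al. \cite{dong} compute the least input needed to keep a double integrator in a box.

The closest exact results on learning are in discrete time and have no constraints. Rantzer treats an unknown input sign with a quadratic criterion \cite{ran1,ran2}. He observes in \cite{ran1} that the worst disturbance grows in order to keep the sign hidden, and our lower bound uses the same effect. Ho \cite{ho} finds the exact minimax peak for a scalar plant with an unknown pole, a known input gain and a known disturbance level. There is also an analogy with searching a line for a target of unknown side and distance, where the optimal ratio is $9$ \cite{beck}. That result does not apply here, because the disturbance can raise its level during the search and the error accumulates.

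We have not found an exact peak value for an unknown direction under state constraints in the literature (Table~\ref{tab1}). For regulation from rest under Assumptions 1--3 below, the contributions are as follows:
\begin{enumerate}
\item With a known disturbance level, an unknown direction multiplies the optimal peak, measured as an area under the constraint, by exactly $5/2$. For even constraints this gives a sharp feasibility threshold.
\item If the level is also unknown, the factor tends to the constant $c^*$ of (\ref{cK}) as the range of levels widens. With a known direction, an unknown level costs nothing.
\item An explicit controller approaches these values. The constants depend neither on the order $n\ge3$ nor on the shape of $\Psi_3(x_1)$.
\end{enumerate}
The value for a known direction is an elementary double integrator game, of the kind used for tracking bounds in \cite{fas}. It is included as the baseline and is not claimed as new.

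\begin{table}[h]
\caption{Comparison with earlier work}\label{tab1}
\centering
\begin{tabular}{cccc}
\toprule
 & Internal state & Unknown & Exact\\
 & constraints & direction & optimum\\
\midrule
\cite{liu,mv} & \checkmark & \checkmark & none\\
\cite{bir,lu} & $\times$ & \checkmark & none\\
\cite{dong} & \checkmark & $\times$ & input size\\
\cite{ran2} & $\times$ & \checkmark & quadratic cost\\
\cite{ho} & $\times$ & $\times$ & peak\\
This paper & \checkmark & \checkmark & peak\\
\bottomrule
\end{tabular}
\end{table}

Section II states the problem and defines $c^*$. Section III constructs the controller. Section IV states the main theorem and proves the matching lower bounds. Section V gives an example, and Section VI concludes. The following notation is used:
\begin{itemize}
\item $\mathbb N_m=\{1,\dots,m\}$ and $\bar x_i=[x_1,\dots,x_i]^T$.
\item $r_+=\max\{r,0\}$ and $\sgn 0=1$.
\item $\sat_D$ is the projection of $\mathbb R$ onto $[-D,D]$.
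\item Relations between derivatives hold almost everywhere.
\end{itemize}

\section{System description and problem statement}
Let $n\ge3$ and $x_{n+1}=u$. The plant is
\begin{equation}\label{sys}
\begin{split}
\dot x_i&=\beta_ix_{i+1}+\Delta_i(\bar x_i,x_{i+1},t),\quad i\in\mathbb N_n,\\
y&=x_1,\qquad x(0)=0.
\end{split}
\end{equation}
The unknown term $\Delta_i$ stands for the sum $f_i+d_i$ of the nonlinearity and the disturbance in \cite{mv}. The state is measured exactly, the desired output is zero, and the constraints are
\begin{equation}\label{con}
|x_2|<\Psi_2(\bar x_2,t),\qquad |x_3|<\Psi_3(x_1).
\end{equation}
A constraint on $x_1$ is added in Corollary 1. Two numbers $0<\Dl\le\Du$ give the range of disturbance levels.

\textit{Assumption 1:} Each $\beta_i$ is a nonzero constant. Only $b_1=|\beta_1|$ and $b_2=|\beta_2|$ are known. We call $\sigma=\sgn\beta_1$ the direction.

\textit{Assumption 2:} Each $\Delta_i$ is locally Lipschitz and bounded, and $|\Delta_2|\le\rho$ for a known $\rho\ge0$. The set of plants that also satisfy $|\Delta_1|\le D$ is denoted by $\cP(D)$.

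\textit{Assumption 3:} We have $b_1\inf\Psi_2>\Du$. The function $\Psi_3$ is bounded and Lipschitz, and $\inf a>0$, where
\begin{equation}\label{area}
a(\xi)=b_1\big(b_2\Psi_3(\xi)-\rho\big),\qquad A(\xi)=\int_0^\xi a(r)\,dr.
\end{equation}

\textit{Definition 1:} A \emph{controller} assigns to each plant in $\cP(\Du)$ a solution $(x,u)$ of (\ref{sys}) on $[0,\infty)$, called its trajectory, subject to the following rule. If the trajectory of one plant satisfies the equations of a second plant on $[0,t_1]$, then the two trajectories coincide on $[0,t_1]$. The controller is \emph{admissible} if all its trajectories satisfy (\ref{con}).

This covers every deterministic causal feedback with unique global solutions, whether it is static, adaptive or hybrid.

\textit{Problem Statement:} Find the infimum $\gamma(\Dl,\Du)$ of the numbers $c$ for which one admissible controller achieves
\begin{equation}\label{goal}
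\sup_{t\ge0}|A(x_1(t))|\le cD^2
\end{equation}
for every $D\in[\Dl,\Du]$ and every plant in $\cP(D)$. The same quantity for the class restricted to $\sigma=1$ is denoted by $\gamma_+(\Dl,\Du)$.

For constant $\Psi_3$, (\ref{goal}) reads $|y|\le cD^2/a$. The case $\Dl=\Du$ is that of a known level.

The answer involves the following functions. For $K\ge1/2$, $w\ge0$ and $p>0$, let
\begin{align}
H_K(w,p)&=Kp^2-pw+\tfrac12w^2\notag\\
&=(K-\tfrac12)p^2+\tfrac12(p-w)^2,\label{H}\\
G_K(w,p,R)&=H_K(w,p)+\tfrac12(R+w)^2,\notag\\
q_K(\theta)&=2\theta^2-3\theta+2K,\notag\\
\ell_K(\theta)&=\exp\Big(-\int_0^\theta\frac{2(1-r)}{q_K(r)}\,dr\Big),\notag\\
\lambda_K(w,p)&=p\,\ell_K(w/p).\notag
\end{align}
Here $\ell_K$ is defined up to the first positive zero of $q_K$, and hence for all $\theta\ge0$ if $K>9/16$. For $K>1/2$, let $\theta_K\in(1/2,1)$ solve $\ell_K(\theta)=2\theta-1$, and put $\theta_{1/2}=1/2$. Define
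\begin{equation}\label{cK}
c(K)=\frac{K+\frac12-4\theta_K+5\theta_K^2}{(2\theta_K-1)^2},\qquad c^*=\inf_{K>1/2}c(K).
\end{equation}
For $K\ge1$, $\theta\le1$ and $\omega=\sqrt{16K-9}$, differentiation verifies
\begin{equation}\label{closed}
\ell_K(\theta)=\sqrt{\frac{q_K(\theta)}{2K}}\,
\exp\Big(-\frac1\omega\arctan\frac{\omega\theta}{4K-3\theta}\Big).
\end{equation}
For such $K$ the level curves of $\lambda_K$ are therefore logarithmic spirals, up to a linear change of coordinates.

\textit{Lemma 1:}
\begin{enumerate}
\item[i)] The number $\theta_K$ exists and is unique, and $\ell_{1/2}(\theta)=1-2\theta$. Both $\theta_K$ and $\ell_K(\theta)$, for $\theta\le1$, are nondecreasing in $K$. On $[0,\theta_K]$ we have $|1-2\theta|\le\ell_K(\theta)\le1$.
\item[ii)] Along a Lipschitz curve $(w,p)$ in the domain of $\lambda_K$, with $\theta=w/p$,
\begin{equation}\label{id}
\lambda_K'=\frac{\ell_K(\theta)}{p\,q_K(\theta)}\big(H_K'-(p-w)w'\big).
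\end{equation}
\item[iii)] If $K>1/2$, $w=\theta_Kp$ and $R=\lambda_K(w,p)$, then $G_K(w,p,R)=c(K)R^2$. If $K\ge1$, then any $(w,p,R)$ with $\lambda_K(w,p)\le R$ and $2w-p\le R$ satisfies $G_K(w,p,R)\le c(K)R^2$.
\item[iv)] The function $c(K)-K$ is nonincreasing and at least $5/2$. Moreover, $4\le c^*<4.94$ and $c^*=\inf_{K\ge1}c(K)$.
\end{enumerate}

\textit{Proof:} i) We have $q_K=(1-2\theta)(1-\theta)+2K-1$. This gives the formula for $\ell_{1/2}$ and the monotonicity of $\ell_K$ in $K$. Let $K>1/2$. Then $\ell_K$ is strictly decreasing on its domain in $[0,1]$ and positive at $1/2$. Either it tends to $0$ at a zero of $q_K$ in $(1/2,1)$, or $\ell_K(1)<1$. So it crosses $2\theta-1$ exactly once, and the remaining claims follow.

ii) The partial derivatives of $\lambda_K$ in $w$ and $p$ are $-2(1-\theta)\ell_K/q_K$ and $(2K-\theta)\ell_K/q_K$. Combine these with
\begin{equation}\label{dH}
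H_K'=(2Kp-w)p'-(p-w)w'.
\end{equation}

iii) The equality follows by substituting $R=(2\theta_K-1)p$. For the inequality, take $R=1$ by homogeneity.

For any $K>1/2$, the points $(\theta,1)/\ell_K(\theta)$ with $0\le\theta\le\theta_K$ form an arc $\Gamma_K$ on which $\lambda_K=1$. It is the graph of an increasing function $p_K(w)$ on an interval $[0,w_K]$. It starts at $(0,1)$ and ends when it first meets the line $p=2w-1$. By (\ref{id}) and (\ref{dH}), along $\Gamma_K$,
\begin{equation}\label{ode}
\frac{dp}{dw}=\frac{2(p-w)}{2Kp-w},\qquad \frac{dG_K}{dw}=1+p.
\end{equation}
Since $p_K\ge1$ and $w_K\ge1$, it follows that
\begin{equation}\label{int}
c(K)=K+\frac12+\int_0^{w_K}\big(1+p_K(w)\big)dw\ge K+\frac52.
\end{equation}

Now let $(w,p)$ satisfy the hypotheses. If $p<w$, then $w<1$, and (\ref{H}) gives $G_K\le K+2<c(K)$. If $p\ge w$, move the point outwards along its ray, which increases $G_K$. When $w/p\le\theta_K$, stop on $\Gamma_K$. Otherwise stop on the segment of $p=2w-1$ between $(1,1)$ and the end of $\Gamma_K$. By (\ref{ode}) and (\ref{H}), respectively, $G_K$ increases along both curves towards their common end, where it equals $c(K)$.

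iv) The slope $dp/dw$ in (\ref{ode}) is nonincreasing in $K$. By comparison, so are $p_K$ and $w_K$, and (\ref{int}) gives the first claim.

The quotient in (\ref{cK}) is a decreasing function of $\theta_K\in(1/2,1)$, because its numerator is $K-\frac12+\frac12(1-\theta_K)^2+\frac12(3\theta_K-1)^2$. Evaluating (\ref{closed}) gives
\[
\ell_1(0.743)<0.483,\qquad 0.655<\ell_{3/2}(0.827)<0.656.
\]
Hence $\theta_1<0.743$ and $0.827<\theta_{3/2}<0.828$, so $c(1)>5.45$ and $4.91<c(3/2)<4.94$. For $K\le1$ we get $c(K)\ge c(1)-\frac12>4.95$. For $1\le K\le3/2$ we get $c(K)>4.41$, and for $K\ge3/2$ we get $c(K)\ge4$ from (\ref{int}). $\hfill\square$

\section{Sampled backstepping controller}
We first design a law for the reduced system
\begin{equation}\label{red}
e'=\sigma v+d,\quad |d|\le D,\quad |v'|\le1,\quad e(0)=v(0)=0,
\end{equation}
where a prime denotes the derivative in a time variable $\tau$. The law knows numbers $L_0,L_1,V$ with $0<L_0\le D\le L_1<V$. It chooses $v'\in\{-1,0,1\}$ at the samples $\tau=0,h,2h,\dots$, where $V/h$ is an integer. Subsection D transfers the law to (\ref{sys}).

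\subsection{Level estimates and barrier functions}
For $\varsigma=\pm1$, let
\[
\hat D_\varsigma(\tau)=\max\Big\{L_0,\ \esssup_{[0,\tau]}|e'-\varsigma v|\Big\},\qquad M=\max_\varsigma\hat D_\varsigma .
\]
Thus $\hat D_\varsigma$ is the smallest level that explains the data under the direction $\varsigma$. Such statistics are standard in minimax adaptive control \cite{ran1,kj}. They satisfy
\begin{equation}\label{M}
\hat D_\sigma\le D,\qquad |e'|+|v|\le M.
\end{equation}

At every sample the law first tests whether $M>L_1$. If so, $\sigma$ is the sign with the smaller estimate, and the law switches permanently to the braking law of Subsection B. At all earlier samples $|v|\le L_1<V$, and the braking law keeps $|v|\le V$. Hence $|v|\le V$ and $|e'|\le2V$ at all times.

For the analysis, define
\begin{equation}\label{B}
B_s=se+\tfrac12(D+s\sigma v)_+^2\quad(s=\pm1),\qquad B=\max_sB_s.
\end{equation}
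Then $|e|\le B$ and $|B_s'|\le4V$. Since $se'\le D+s\sigma v$, we have
\begin{equation}\label{mono}
B_s'\le0\quad\text{whenever }s\sigma v'=-1\text{ or }s\sigma v\le-D.
\end{equation}

\subsection{Control with a known direction or a known level}
The \emph{braking law} is $v'=-\sigma\sgn(e+\sigma v|v|)$, except that $v'=0$ if the step would take $v$ out of $[-V,V]$. Its parabolic switching curve is classical \cite{lev}.

\textit{Lemma 2:} If the braking law is used from the sample $\tau_0$ on, then $B(\tau)\le\max\{B(\tau_0),D^2+4Vh\}$ for $\tau\ge\tau_0$.

\textit{Proof:} By symmetry take $\sigma=s=1$. On a step for which the law requests $v'=-1$, either $v'=-1$ or $v\equiv-V$, so $B_1'\le0$ by (\ref{mono}). On any other step, $e+v|v|\le4Vh$ throughout. At times with $v\le-D$, (\ref{mono}) again applies. At times with $v>-D$,
\[
B_1\le-v|v|+\tfrac12(D+v)^2+4Vh\le D^2+4Vh.
\]
Thus $B_1$ cannot increase while it exceeds $D^2+4Vh$. $\hfill\square$

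If $\sigma$ is known, we brake from the start and obtain
\begin{equation}\label{up1}
B\le D^2+4Vh.
\end{equation}
If only the level is known, so that $L_0=L_1=D$, we use $v'=1$ until the switch. As long as $M\le D$, (\ref{M}) gives $|e'|\le D-\tau$. Hence $\tau\le D$, $|e|\le D^2/2$ and $B\le5D^2/2$. The last step before the switch adds at most $4Vh$. By Lemma 2, for all $\tau$,
\begin{equation}\label{up2}
B\le\tfrac52D^2+4Vh.
\end{equation}

\subsection{Control with unknown direction and unknown level}
Fix $K\ge1$ with $c(K)<5$, and define the threshold
\begin{equation}\label{Th}
\begin{split}
\Theta(w,p)&=\tfrac12w^2+p(Kp-w)_+\\
&=H_K\big(w,\max\{p,w/K\}\big).
\end{split}
\end{equation}
It is nondecreasing in $p$ and at least $H_K(w,p)$. Until the switch, the \emph{probing law} repeats the following excursion.
\begin{enumerate}
\item At $v=0$, let $\hat\sigma$ be a sign with the smaller estimate $\hat D_\varsigma$, and set $v'=-\hat\sigma\sgn e$.
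\item Keep this value of $v'$ until the first later sample at which $|e|\le\Theta(|v|,\hat D_{\hat\sigma})$. This is the outward leg.
\item Return to $v=0$ at unit speed. This is the inward leg.
\end{enumerate}

\textit{Lemma 3:} If $20Vh\le L_0^2$, then $B\le c(K)D^2+20Vh$ for all $\tau\ge0$.

\textit{Proof:} Write $w=|v|$. We first show that
\begin{equation}\label{inv}
|e|\le KM^2\quad\text{at the start of every excursion.}
\end{equation}
This is clear at $\tau=0$. Suppose that an excursion turns at $w=w_1$, and take $M$ at its end. Since $KM\ge w_1$, at the turn we have $|e|\le\Theta(w_1,M)=KM^2-Mw_1+w_1^2/2$. By (\ref{M}), the inward leg adds at most $Mw_1-w_1^2/2$. This proves (\ref{inv}).

By Lemma 2 and induction, it remains to show that one excursion, possibly cut short by the switch, preserves the claimed bound. Put the time origin at its start. By the symmetry $(e,v,d)\mapsto(-e,-v,-d)$, assume $e(0)\ge0$ and $v=-\hat\sigma w$. Let the outward leg be $[0,w_1]$, so that $w=\tau$ there. With $P=\hat D_{\hat\sigma}$ we have
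\begin{equation}\label{slope}
e'\le P(\tau)-w.
\end{equation}

At each sample in $(0,w_1)$ the law neither switches nor turns. There $P\le V$ and $|e|>\Theta(\tau,P)\ge L_0^2/2>2Vh$. Since $e$ changes by at most $2Vh$ per step, it is positive at all these samples. Also $|\partial\Theta/\partial w|\le V$ for $w,p\le V$. Comparing each time with the next sample gives, if $w_1>h$,
\begin{equation}\label{above}
e(\tau)+3Vh\ge\Theta(\tau,P(\tau)),\qquad0\le\tau\le w_1-h.
\end{equation}
One more step gives, whether or not $w_1>h$,
\begin{equation}\label{above2}
e(\tau)\ge\tfrac12\tau^2-6Vh,\qquad0\le\tau\le w_1.
\end{equation}

\emph{Case 1: $\hat\sigma=-\sigma$.} Here $\sigma v=w$. The true direction has the larger estimate, so $M(0)\le D$, and $e(0)\le KD^2$ by (\ref{inv}). From $e'\ge w-D$ we get $e\ge-D^2$ on the whole excursion, so $B_{-1}\le3D^2/2$. By (\ref{mono}), $B_1$ does not increase on the inward leg. If $w_1=h$, then $B_1\le(K+\frac12)D^2+4Vh$ on the outward leg, which suffices.

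Let $w_1>h$. On $[0,w_1-h]$, define $p(\tau)\ge\tau/K$ by
\[
H_K(\tau,p(\tau))=e(\tau)+3Vh.
\]
By (\ref{Th}) and (\ref{above}), $p$ exists and $p\ge P\ge L_0$. It is Lipschitz, because $\partial H_K/\partial p\ge KL_0$ there. By (\ref{slope}), $H_K'=e'\le p-\tau$. So (\ref{id}) shows that $\lambda_K(\tau,p(\tau))$ does not increase, and
\[
\lambda_K(\tau,p(\tau))\le p(0)\le R:=\sqrt{D^2+3Vh}.
\]
Furthermore $\tau-D\le e'\le p-\tau$, so $2\tau-p\le R$ everywhere by continuity. Lemma 1 iii) now gives
\[
B_1\le G_K(\tau,p,R)\le c(K)R^2\le c(K)D^2+15Vh.
\]
The last outward step adds at most $4Vh$.

\emph{Case 2: $\hat\sigma=\sigma$.} Here $\sigma v=-w$, $P\le D$ and $e'\le D-w$. The induction hypothesis gives $e(0)\le5.5D^2$. Combining (\ref{above2}) with $e(w_1)\le e(0)+Dw_1-w_1^2/2$ gives $w_1^2-Dw_1<6D^2$. Hence $w_1<3D$.

On the outward leg $B_1$ does not increase, and (\ref{above2}) gives
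\[
B_{-1}\le\tfrac12D^2+Dw_1+6Vh\le\tfrac72D^2+6Vh.
\]
On the inward leg $B_{-1}$ does not increase, and neither does $B_1$ while $w\ge D$. When $w\le D$ on that leg, the turning rule gives
\[
e\le\Theta(w_1,D)+\int_0^{w_1}(D-r)\,dr=\max\{KD^2,Dw_1\}.
\]
So $B_1\le(\max\{K,3\}+\frac12)D^2$ there. Since $c(K)\ge K+\frac52\ge\frac72$, the bound is preserved. $\hfill\square$

\subsection{Controller design for the full system}
Fix $V\in(\Du,b_1\inf\Psi_2)$ and $\kappa\in(0,1)$. Choose $\eta>0$ such that
\begin{equation}\label{eta}
\begin{gathered}
\Du+2\eta<V,\qquad V+\eta<b_1\inf\Psi_2,\\
2b_1b_2\eta<\kappa\inf a.
\end{gathered}
\end{equation}
Put $L_0=\Dl+2\eta$ and $L_1=\Du+2\eta$. Choose $h\le\eta$ such that $20Vh\le L_0^2$ and $V/h$ is an integer. The error variables are $z_i=x_i-\vartheta_{i-1}$ for $2\le i\le n$, and $z_{n+1}=0$.

\textbf{Step 1:} Run the clock $\dot\tau=(1-\kappa)a(x_1)$, $\tau(0)=0$. Sample $(1-\kappa)A(x_1)$ whenever $\tau$ is a multiple of $h$, and let $e(\tau)$ be the piecewise linear interpolant of the samples. Generate $v$ from $e$ by one of the three laws above, and set $\vartheta_1=v/b_1$. At each sample, $\hat D_\varsigma$ is a maximum of finitely many known numbers, so no derivative is measured.

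\textbf{Step 2:} Set
\begin{equation}\label{v2}
\vartheta_2=\big(\Psi_3(x_1)-\eta\big)\sin(2\pi b_1z_2/\eta).
\end{equation}

\textbf{Step i} $(3\le i\le n)$\textbf{:} With $\mathcal N(\zeta)=\zeta^2\cos\zeta$, set
\begin{equation}\label{vi}
\vartheta_i=\mathcal N\Big(\frac{z_i}{\eta^2-z_i^2}\Big),\qquad u=\vartheta_n.
\end{equation}

\textit{Remark 1:} The inner steps use known devices. Equation (\ref{v2}) is a smooth form of Drakunov's periodic switching function \cite{dra}, and (\ref{vi}) is a funnel controller for an unknown direction, as in \cite{bir}. $\hfill\square$

\section{Boundedness and Optimality}
\textbf{Theorem 1:} Consider (\ref{sys}) and (\ref{con}) under Assumptions 1--3.
\begin{enumerate}
\item[i)] The controllers of Section III are admissible and keep $x$ and $u$ bounded. They give $\gamma_+(\Dl,\Du)\le1$, $\gamma(\Du,\Du)\le5/2$ and $\gamma(\Dl,\Du)\le c^*$.
\item[ii)] $\gamma_+(\Dl,\Du)=1$ and $\gamma(\Du,\Du)=5/2$.
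\item[iii)] For every $c\in(0,c^*)$ there is a number $\Lambda$, depending only on $c$, such that $\gamma(\Dl,\Du)\ge c$ whenever $\Du/\Dl>\Lambda$. In particular,
\[
\lim_{\Dl\to0}\gamma(\Dl,\Du)=c^*.
\]
\end{enumerate}

\textbf{Proof i).} Take a plant in $\cP(D)$ with $D\in[\Dl,\Du]$. Samples are at least $h/\sup a$ apart in $t$. Between them, the closed loop is locally Lipschitz on the set where $|z_i|<\eta$ for all $i\ge3$. All $z_i$ vanish at $t=0$. Consider the unique maximal solution in this set. It satisfies
\[
b_1\dot z_2=b_1\beta_2(\vartheta_2+z_3)+b_1\Delta_2-(1-\kappa)av'.
\]
Where the sine in (\ref{v2}) equals $\pm1$, the first term exceeds the other two together in modulus by at least $\kappa a-2b_1b_2\eta>0$. The sine takes both values for $b_1z_2\in(0,\eta)$, and also for $b_1z_2\in(-\eta,0)$. So for either sign of $\beta_2$, each of these intervals contains a level that $b_1z_2$ cannot cross outwards. Hence $b_1|z_2|<\eta$.

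It follows that $b_1|x_2|<V+\eta$ and $|x_3|<\Psi_3(x_1)$, so (\ref{con}) holds. It also follows that $\dot x_1$, $\dot z_2$ and $\dot\vartheta_2$ are bounded.

Let $i\ge3$ and suppose that $\dot\vartheta_{i-1}$ is bounded. In
\[
\dot z_i=\beta_i\vartheta_i+\big(\beta_iz_{i+1}+\Delta_i-\dot\vartheta_{i-1}\big),
\]
the bracket is bounded. The first term takes arbitrarily large values of both signs as $z_i\to\pm\eta$. So $z_i$ stays in a compact subinterval of $(-\eta,\eta)$, and $\vartheta_i$, $\dot z_i$ and $\dot\vartheta_i$ are bounded. By induction this holds up to $i=n$. The solution is therefore global, and the controller is admissible.

The $\tau$-derivative of $(1-\kappa)A(x_1)$ is $\dot x_1=\sigma v+\sigma b_1z_2+\Delta_1$. On each step, $v$ differs from its mean by at most $h/2$. Hence the interpolant $e$ satisfies (\ref{red}) with the level $D+2\eta\in[L_0,L_1]$. Apply (\ref{up1}), (\ref{up2}) or Lemma 3, and add $2Vh$ for the times between samples. This gives
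\[
(1-\kappa)|A(x_1)|\le c_0(D+2\eta)^2+22Vh,
\]
with $c_0=1$, $5/2$ or $c(K)$, respectively. In particular $x_1$ is bounded. Choose $\kappa$, then $\eta$, then $h$ small. Then (\ref{goal}) holds with $c$ arbitrarily close to $c_0$, uniformly for $D\ge\Dl$. By Lemma 1 iv), $c(K)$ can be taken arbitrarily close to $c^*$.

\textbf{Proof ii).} Fix an admissible controller that satisfies (\ref{goal}). We use only \emph{test plants}, for which
\[
\beta_2=b_2,\qquad\Delta_2=-\rho\sat_1\big(x_3/\Psi_3(x_1)\big),
\]
and $\beta_i=1$, $\Delta_i=0$ for $i\ge3$. Along their trajectories put
\[
\dot\tau=a(x_1),\quad e=A(x_1),\quad v=b_1x_2,\quad w=|v|.
\]
Then $e'=\dot x_1$, and (\ref{con}) gives $|v'|\le1$.

Call such a trajectory \emph{$(\sigma,D)$-consistent} up to $t_1$ if $|e'-\sigma v|\le D$ on $[0,t_1]$. Here $\sigma$ need not be the direction of the plant that produced it. For $D\in[\Dl,\Du]$, we claim that consistency implies
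\begin{equation}\label{threat}
se+\tfrac12(D+s\sigma v)_+^2\le cD^2\quad\text{at }t_1,\ \text{for }s=\pm1.
\end{equation}
To see this, take the test plant with direction $\sigma$ and $\Delta_1=d(t)$, chosen as follows. On $[0,t_1]$, $d$ is the recorded Lipschitz signal $e'-\sigma v$. It then moves linearly to $sD$ in time $\epsilon$ and stays there. By Definition 1, the trajectory of this plant agrees with the given one up to $t_1$. After the ramp,
\[
se'\ge D+s\sigma v(t_1)-\big(\tau-\tau(t_1)\big).
\]
Integrate from $\tau(t_1)$ over a length $(D+s\sigma v(t_1))_+$. The ramp causes a loss of at most $2D\epsilon\sup a$. Applying (\ref{goal}) and letting $\epsilon\to0$ proves (\ref{threat}).

\emph{Known direction.} Take $\sigma=1$, $D=\Du$, $\Delta_1\equiv D$ and $0<\epsilon<D$. Since $e'=v+D$ and $e$ is bounded, $v\le-D+\epsilon$ at some time. At that time $e\le cD^2$, so (\ref{threat}) with $s=-1$ gives $(2D-\epsilon)^2/2\le2cD^2$. Hence $c\ge1$.

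\emph{Known level.} Take $\sigma=1$, $D=\Du$ and $\Delta_1=\sat_D(D-|v|-v)$. As long as $w\le D$, we have $e'=D-w$, and the trajectory is consistent with both directions at level $D$. The variable $w$ must reach $D-\epsilon$, since otherwise $e$ would grow without bound, contrary to (\ref{threat}). When it first does so, $e'\ge(D-w)w'$ gives $e\ge(D^2-\epsilon^2)/2$. Apply (\ref{threat}) with $s=1$ and the direction $\sgn v$:
\[
\tfrac12(D^2-\epsilon^2)+\tfrac12(2D-\epsilon)^2\le cD^2.
\]
Hence $c\ge5/2$.

\textbf{Proof iii).} Let $\delta=(1-c/c^*)/16$. Choose an integer $m$ with $(m-2)\delta>c$, and put $\Lambda=\delta^{-m}$. Suppose that $\Du/\Dl>\Lambda$ and that an admissible controller satisfies (\ref{goal}). We keep the notation of Proof ii) and derive a contradiction. Define
\begin{gather*}
K_j=\tfrac12+j\delta,\qquad r_j=\Dl\,\delta^{-j},\\
E_0=\tfrac12r_0^2,\qquad E_j=E_{j-1}+\delta r_j^2.
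\end{gather*}
Then $r_m<\Du$, and by induction
\begin{equation}\label{E}
E_j\le r_{j-1}^2+\delta r_j^2\le2\delta r_j^2\qquad(j\ge1).
\end{equation}

\emph{Construction.} We build a trajectory in phases $j=0,\dots,m-1$. In phase $j$, the variable $p$ is the larger root of the first equation below, and the plant imposes the second:
\begin{equation}\label{adv}
H_{K_j}(w,p)=e+E_j,\qquad e'=p-w.
\end{equation}
The phase starts with $p=r_j$ and $w\le\theta_{K_j}p$. It ends when $p=r_{j+1}$ or $w=\theta_{K_j}p$.

Phase $0$ starts at $e=w=0$, where $p=r_0$. Suppose that phase $j$ ends with $p=r_{j+1}$. By the definition of $E_{j+1}$, the same value of $p$ is the larger root for phase $j+1$. So $p$ and $e'$ are continuous at the change, and $w\le\theta_{K_{j+1}}p$ by Lemma 1 i).

We check that each phase is realized by a test plant. On the compact set where $r_j\le p\le r_{j+1}$ and $w\le\theta_{K_j}p$,
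\begin{equation}\label{pos}
2K_jp-w\ge p-w\ge(1-\theta_{K_j})r_j>0.
\end{equation}
So $p-w$ is a Lipschitz function of $(e,v)$ near this set. Extend it to a Lipschitz function $F(e,v)$ on $\mathbb R^2$. Before the start of phase $j$, let $g(t)=e'-F(e,v)$ along the trajectory built so far. From then on let $g=0$. The function $g$ is continuous, and hence Lipschitz. Take the test plant with $\sigma=1$ and
\[
\Delta_1=\sat_{\Du}\big(F(e,v)-v+g(t)\big).
\]
Since $|p-w-v|\le p<\Du$, the saturation is inactive in the earlier phases and near the compact set. By Definition 1, the trajectory of this plant extends the one built so far. It then follows (\ref{adv}).

\emph{Monotonicity.} By (\ref{dH}) and (\ref{adv}),
\[
(2K_jp-w)p'=(p-w)(1+w')\ge0.
\]
So $p$ never decreases, and the trajectory stays in the compact set until the phase ends. This takes finite time, because $e$ is bounded on that set and $e'$ is bounded below by (\ref{pos}).

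Put $\lambda=\lambda_{K_j}(w,p)$ in phase $j$. By (\ref{id}), $\lambda'$ is a positive multiple of $(p-w)(1-w')\ge0$. By Lemma 1 i), $\lambda$ does not decrease at a change of phase either. Thus $\lambda$ is nondecreasing, and $\Dl\le\lambda\le p<\Du$.

\emph{Consistency.} Fix a time $t_1$ of the construction and choose $\sigma$ with $\sigma v(t_1)=w(t_1)$. Let $t_0$ be the last zero of $v$ in $[0,t_1]$. On $[0,t_0]$,
\[
|e'-\sigma v|\le(p-w)+w\le p(t_0)=\lambda(t_0)\le\lambda(t_1).
\]
On $[t_0,t_1]$ we have $\sigma v=w$, so Lemma 1 i) gives
\[
|e'-\sigma v|=|p-2w|\le\lambda\le\lambda(t_1).
\]
The trajectory is therefore $(\sigma,\lambda(t_1))$-consistent up to $t_1$. By (\ref{threat}), throughout the construction,
\begin{equation}\label{key}
e+\tfrac12(\lambda+w)^2\le c\lambda^2.
\end{equation}

\emph{No phase ends with $w=\theta_{K_j}p$.} In phase $0$ this follows from $p-2w=\lambda\ge\Dl$. Suppose it happens in a phase $j\ge1$, and put $G=G_{K_j}(w,p,\lambda)$ at that time. Lemma 1 iii) gives $G=c(K_j)\lambda^2\ge c^*\lambda^2$. Also $G\ge\frac12(p-w)^2+\frac12w^2\ge p^2/4$. By (\ref{adv}) and (\ref{key}),
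\[
E_j\ge G-c\lambda^2\ge(1-c/c^*)G\ge4\delta p^2\ge4\delta r_j^2.
\]
This contradicts (\ref{E}).

All $m$ phases therefore end with $p=r_{j+1}$. At the end of the last one, (\ref{H}) and (\ref{E}) give
\[
e=H_{K_m}(w,r_m)-E_m\ge(m-2)\delta r_m^2>cr_m^2\ge c\lambda^2.
\]
This contradicts (\ref{key}). $\hfill\square$

\textit{Remark 2:} The dynamics (\ref{adv}) are even in $x_2$, so they look the same under both directions. They raise the disturbance level just fast enough that, in terms of $H_K$, the controller gains nothing by turning back. The parameter $K$ then creeps upwards, and the controller can stop this only by driving $w/p$ up to $\theta_K$, at a cost of about $c(K)$. This explains the infimum in (\ref{cK}). $\hfill\square$

\textit{Remark 3:} In the lower bounds, (\ref{goal}) is applied only to test plants in which $\Delta_1$ is a Lipschitz function of time. They therefore remain valid if (\ref{goal}) is required only for such disturbances. This is the condition imposed in \cite{mv}, where the derivative of the disturbance has an unspecified bound. $\hfill\square$

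\textbf{Corollary 1:} Let Assumptions 1--3 hold with $\Dl=\Du=D$. Let $\Psi_3$ be even, and let $\Psi_1$ be even and continuous with $\Psi_1(0)>0$. Suppose that $\xi=\Psi_1(\xi)$ has a positive solution, and let $\xi_1$ be the least one. A controller that enforces both (\ref{con}) and $|x_1|<\Psi_1(x_1)$ on $\cP(D)$ exists if
\begin{equation}\label{feas}
\tfrac52D^2<b_1\int_0^{\xi_1}\big(b_2\Psi_3(\xi)-\rho\big)\,d\xi.
\end{equation}
None exists if the reverse strict inequality holds. With a known direction, the same is true with $1$ in place of $5/2$.

\textbf{Proof.} Since $x_1$ is continuous and starts at $0$, it satisfies its constraint for all $t$ exactly when $|x_1|<\xi_1$ for all $t$. As $A$ is odd and increasing, this means $|A(x_1)|<A(\xi_1)$. Apply Theorem 1 ii). $\hfill\square$

\section{Numerical results and discussion}
Table~\ref{tab2} lists values computed from (\ref{cK}) and (\ref{closed}). They place the minimum near $K=1.5$, with $c^*\approx4.92$. This decimal is a numerical evaluation. The proofs use only the formula (\ref{cK}) and the estimates in Lemma 1 iv).

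\begin{table}[h]
\caption{The function $c(K)$}\label{tab2}
\centering
\begin{tabular}{ccccccc}
\toprule
$K$ & 1.0 & 1.2 & 1.4 & 1.5 & 1.6 & 2.0\\
\midrule
$\theta_K$ & 0.741 & 0.784 & 0.815 & 0.828 & 0.839 & 0.871\\
$c(K)$ & 5.51 & 5.07 & 4.94 & 4.92 & 4.93 & 5.10\\
\bottomrule
\end{tabular}
\end{table}

As an example, take $n=3$, $b_1=b_2=1$, $\rho=0.2$, $\Psi_1=1$ and $\Psi_2=2$. Let $\Psi_3=2\cos(0.5x_1)$ for $|x_1|\le2$, continued as a constant outside. This is the time-independent part of the third constraint in the example of \cite{mv}. Then $A(\xi)=4\sin(\xi/2)-0.2\xi$ on $[-2,2]$, and $A(1)\approx1.718$.

By Corollary 1, all three constraints can be enforced up to $D\approx1.31$ if the direction is known, but only up to $D\approx0.83$ if it is not. At $D=0.2$, the optimal output peaks in these two cases are about $0.022$ and $0.056$. The probing law knows neither the direction nor the level, and its guarantee at $D=0.2$ approaches $0.11$. A controller tuned to this one level does better there. By Theorem 1 iii), no controller improves on the ratio $c^*$ by a fixed amount at all levels of a sufficiently wide range.

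These results limit how far guarantees like those of \cite{mv} can be taken. Constraint satisfaction on $\cP(D)$ requires a condition such as (\ref{feas}), which links the disturbance to the constraints. No choice of gains, network or observer removes that condition or makes the worst-case peak arbitrarily small. The whole cost of unknown directions comes from the sign of $\beta_1$, since the controllers of Section III never use the other signs and the lower bounds keep them fixed. The optimal output peak tends to zero as $\inf\Psi_3\to\infty$, in agreement with the unconstrained results \cite{bir,lu}.

\section{Conclusion}
We have found the optimal worst-case peak for regulation from rest of a pure feedback system with bounded uncertainty and the constraint $|x_3|<\Psi_3(x_1)$, under Assumptions 1--3. Measured by the area under the constraint, an unknown disturbance level costs nothing and an unknown direction costs a factor $5/2$. Together they cost a factor that tends to $c^*\approx4.92$ as the range of levels widens. The same spiral gives both the controller and the lower bound. The exact constants remain open when $|\beta_1|$ is unknown, when $\Psi_3$ also depends on $x_2$ or $t$, and when later states or the input are constrained.

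\end{document}
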